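# Limits of Co-Hub Node Based Multiview Graph Learning: A Sharp Ceiling on Hub Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-hub multiview graph learning (CH-MVGL) estimates $K$ graphs with common hubs from smooth signals. Its known error bound contains a bias term, and we show that no tuning removes this bias once the hubs are large. We consider unweighted graphs with a co-hub of degree $D$, in which the number of hubs and all non-hub degrees are at most $\delta$. The signals are Gaussian, with the Laplacians as precision matrices.

If some edge of the hub lies, in every view, in a triangle with two non-hub nodes, then even with infinitely many samples CH-MVGL cannot recover the weights and degrees unless $D\le 65K\delta^2$. An explicit family shows that the order $K\delta^2$ is sharp. Suppose further that a constant fraction of the hub's edges lie in edge-disjoint such triangles, and that effective resistances to the hub are comparable across views. Then, above a constant multiple of this threshold, the squared Frobenius error is at least of order $KD$ for all hyperparameters. For a family with one hub, we find the exact number of views needed for zero bias. In that family, with fixed $\delta$ and $o(\sqrt D)$ views, the best tuning leaves at least a fraction $1-1/\delta-o(1)$ of the squared error of the zero matrix.

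The results concern edge weights, not supports, and apply to the form of CH-MVGL for which the upper bound was stated.

## 1 Introduction

Many data sets are described by several related graphs, none of which is observed. Functional brain networks, with one graph per subject, are a typical case. A widely used approach selects a regularized Laplacian on which the observed signals are smooth (Dong et al., 2016; Kalofolias, 2016). Banerjee et al. (2025) extended this approach to $K$ views with common hubs. Their estimator, CH-MVGL, splits each Laplacian into a view-specific part and a shared part with a column-sparsity penalty.

For $n$ nodes and $d$ samples per view, their Theorem 5.3 bounds the Frobenius error by a sampling term of order $Kn/\sqrt d$ plus a bias term. They attribute the remaining bias to the number $h$ of co-hubs, which enters through $\sqrt h$. This leaves open whether a finer analysis, or better hyperparameters, would make the bias small when there are few hubs.

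In this paper, we show that the obstacle is the *degree* of a hub, and that it is already present for $h=1$. Suppose a learned graph joins a hub $j$ to nodes $i$ and $l$. Moving weight from the edges $ij$ and $lj$ to the edge $il$ preserves the degrees of $i$ and $l$. It also lowers the total variation at a rate of twice the covariance of $x_i-x_j$ and $x_l-x_j$. The logarithmic barrier at the hub opposes this move only at order $1/D$. We prove that, when the hub edges are learned in every view, the other penalties cannot oppose it at a higher order. Smoothness along the non-hub edges therefore works against the hub.

The main contributions are as follows.

- **A ceiling on learned hubs.** For arbitrary data and hyperparameters, a learned co-hub with many low-degree neighbors forces their signals, measured relative to the hub, to have almost no positive correlation. For Gaussian signals on graphs with a triangle at the hub, recovery requires $D\le65K\delta^2$.
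- **A lower bound on the estimation error.** Under the triangle and resistance conditions of Section 3.3, every co-hub graph sufficiently above the ceiling has squared error at least of order $KD$, even with oracle tuning. The bound holds with infinite data, and with constant probability at every finite sample size. With infinite data it extends to heat and Tikhonov filters, at a filter-dependent threshold.
- **Examples showing sharpness.** Explicit graphs attain the orders $K\delta^2$ and $KD$. For a family with one hub and $D\ge14\delta$, zero bias is possible exactly when $K>(D+\delta)/(2\delta)$. For fixed $\delta$ and $K=o(\sqrt D)$, its best error has the same order as the norm of the true Laplacians.

## 2 Related Work

The co-hub model and its column penalty originate in Gaussian graphical modeling (Mohan et al., 2014). Multiview methods based on smoothness have otherwise mostly coupled the views edge by edge (Karaaslanli and Aviyente, 2025). To our knowledge, no lower bound on the error of CH-MVGL has been published.

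For a single view, Kalofolias and Perraudin (2019) use optimality conditions to bound the learned weights and, after relaxing symmetry, to predict their sparsity. Nguyen and Wai (2025) compare objective values under full and partial observation. Neither work bounds the distance to a generating graph from below. Geometric restrictions on learned neighborhoods appear, for different objectives, in Daitch et al. (2009) and Shekkizhar and Ortega (2020).

The closest negative results concern likelihood methods. Meinshausen (2008) gave a small example on which graphical lasso selection is inconsistent for every penalty. Ying et al. (2020) showed that a large $\ell_1$ penalty produces a complete graph under Laplacian constraints. The unpenalized Laplacian likelihood estimator is consistent (Pavez, 2022), so the bias studied here comes from the objective and not from the statistical problem.

Our proofs use two classical graph operations as perturbations: splitting off a pair of edges (Lovász, 1979) and Kron reduction (Dörfler and Bullo, 2013).

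## 3 Background

### 3.1 Notations

A bar denotes an average over the $K$ views. The spectral norm is $\|\cdot\|_2$, and $\|V\|_{2,1}$ is the sum of the Euclidean norms of the columns of $V$. The constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, are absolute unless stated otherwise.

For a distinguished node $j$ and a symmetric matrix $B$, we write

$$B[i,l]=(e_i-e_j)^\top B\,(e_l-e_j)=B_{il}-B_{ij}-B_{lj}+B_{jj}.$$

If $B$ is the covariance of $x$, then $B[i,l]/B[i,i]$ is the slope in the regression of $x_l-x_j$ on $x_i-x_j$.

### 3.2 The CH-MVGL Estimator

Given positive semidefinite matrices $\Sigma^1,\dots,\Sigma^K$, the estimator minimizes

$$\sum_{k=1}^K\Big\{\operatorname{tr}(\Sigma^kL^k)+\gamma_1\|A^k\|_F^2-\gamma_2\sum_i\log L^k_{ii}+\gamma_4\|S^k\|_F^2\Big\}+\gamma_3\|V\|_{2,1}.\tag{3.1}$$

Here $L^k$ is the Laplacian of a nonnegative adjacency matrix $A^k$, the matrix $V\in\mathbb R^{n\times n}$ is free, and $S^k=L^k-V-V^\top$. With $d$ samples per view, $\Sigma^k=X^kX^{k\top}/d$. We write $d=\infty$ when $\Sigma^k$ is the true covariance.

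This is the estimator, with the constraints, of Section 5.3 of Banerjee et al. (2025). Their Section 4 uses a variant that drops the sign constraints and requires $S^k\succeq0$ and $S^k\mathbf 1=0$. We make no claim about that variant.

We allow all $\gamma_1,\gamma_2,\gamma_4>0$ and $\gamma_3\ge0$. By strong convexity in the weights, the learned matrices $\widehat L^k,\widehat A^k$ are unique and continuous as $\gamma_3\downarrow0$. Their averages are denoted by $\bar L,\bar A$. The case $K=1$, $\gamma_3=0$ is the log-degree model of Kalofolias (2016).

### 3.3 Co-Hub Graphs and Signal Models

The true graphs have adjacency matrices $A^{k*}$ and Laplacians $L^{k*}$. We use two assumptions.

- **(A1)** *(Co-hub structure.)* The graphs are connected and unweighted. There are $h\le\delta$ co-hubs, each with the same neighbors in every view. All other degrees are at most $\delta$, where $\delta\ge2$. The node $j$ is a co-hub of largest degree $D$, and $N$ is its set of non-hub neighbors.
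- **(A2)** *(Triangles.)* In every view, $N$ contains at least $\theta D$ vertex-disjoint edges, where $0<\theta\le1/2$.

In the *Gaussian model*, the samples are independent with law $\mathcal N(0,(L^{k*})^\dagger)$. Then $G^k_{il}=(L^{k*})^\dagger[i,l]$ is the inverse of $L^{k*}$ with row and column $j$ deleted. This matrix is entrywise nonnegative, and $G^k_{ii}$ is the effective resistance between $i$ and $j$ (Lyons and Peres, 2016, Chapter 2). For $i\in N$ we have $1/\delta\le G^k_{ii}\le1$. Hence

$$\kappa=\max_{i\in N}\max_{k,k'}G^k_{ii}/G^{k'}_{ii}$$

lies in $[1,\delta]$, and it equals $1$ for a single view.

The *heat* and *Tikhonov* models have covariances $e^{-2\alpha L^{k*}}$ and $(I+\alpha L^{k*})^{-2}$. For these we set $\phi=2\alpha e^{-2\alpha\delta}$ and $\phi=2\alpha(1+\alpha\delta)^{-3}$, respectively.

We say that CH-MVGL *recovers the graphs to accuracy $\varepsilon$* if, for every view $k$, non-hub node $i$ and node $l$,

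$$|\widehat A^k_{il}-A^{k*}_{il}|\le\varepsilon,\qquad|\widehat L^k_{ii}-L^{k*}_{ii}|\le\varepsilon\delta.$$

We also use the squared error $\mathcal E(\gamma)=\sum_k\|\widehat L^k-L^{k*}\|_F^2$. The error bounded by Banerjee et al. is at least $\sqrt{\mathcal E(\gamma)}$.

## 4 Theoretical Analysis

### 4.1 A Ceiling on Hub Degree

The first result needs neither a true graph nor a signal model.

**Theorem 4.1.** *Fix any inputs and hyperparameters. Let $j$ be a node, let $\delta\ge1$, and let $T$ be a set of at least $128\delta$ other nodes. Suppose that every $i\in T$ satisfies*

$$\min_k\widehat A^k_{ij}\ge\tfrac12,\qquad\bar L_{ii}\le2\delta,\qquad\max_l\bar A_{il}\le2.$$

*Then, for all distinct $i,l\in T$, we have $\bar\Sigma[i,i]>0$ and*

$$\frac{\bar\Sigma[i,l]}{\bar\Sigma[i,i]}\le\frac{40\delta}{|T|}.$$

In the Gaussian model, a non-hub edge gives a slope of at least $1/\delta$ in its own view, and pooling can dilute this by a factor of $K$. This yields the following consequence.

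**Corollary 4.2.** *Assume (A1) and $d=\infty$. Suppose that some hyperparameters recover the graphs to accuracy $1/2$.*

1. *In the Gaussian model, if some $i\in N$ has a neighbor in $N$ in every view, then $D\le65K\delta^2$.*
2. *If white noise of variance $\nu>0$ is added to the Gaussian model, then $D\le(129+40/\nu)\delta$, whatever the number of views.*

Thus, in part 1, a hub adjacent to a constant fraction of an otherwise bounded-degree graph requires a number of views linear in $n$. The proofs are given in Appendix 6.2.

### 4.2 Estimation Error Lower Bound

Corollary 4.2 would still allow errors confined to a few entries or a few views. The next theorem rules this out.

**Theorem 4.3.** *Under (A1) and (A2), the bound*

$$\inf_\gamma\mathcal E(\gamma)\ge c\,\theta KD\tag{4.1}$$

*holds in the following cases.*

1. *In the Gaussian model with $D\ge C\kappa K\delta^2/\theta^2$, it holds for $d=\infty$. For each finite $d\ge1$ it holds with probability at least $1/192$, and this probability tends to one as $d\to\infty$.*
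2. *In the heat and Tikhonov models with $D\ge CK\delta/(\theta^2\phi)$, it holds for $d=\infty$.*

The infimum is taken after the data are observed, so it covers BIC, cross-validation and oracle tuning. The bound holds for each graph satisfying the assumptions, not only for a worst case. For fixed $\theta$, its size is a constant fraction of the error made by deleting all edges of the hub from every view. The proof is in Appendix 6.3.

As an illustration, take Erdős–Rényi views with edge probability $p$ and a fixed number of co-hubs with shared Bernoulli$(1/2)$ edges. If $C\log n\le np\le c\sqrt{n/K}$, then with probability tending to one the graphs satisfy part 1, and the lower bound is of order $Kn$ (Appendix 6.3). The Erdős–Rényi experiments of Banerjee et al. with $p=0.1$ and $n\le256$ have $\delta^2>D$, so they lie below this threshold.

### 4.3 Sharpness of the Bounds

A *clique ensemble* has $m$ non-hub nodes and $K\ge2$ partitions of them into blocks of size $s\ge2$. No pair of nodes shares a block in two partitions. In view $k$, the blocks of partition $k$ are cliques, and each of the $h$ hubs is adjacent to all other nodes. Thus $n=m+h$, $D=n-1$, $\delta=s-1+h$ and $\kappa=1$.

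Such ensembles exist whenever $s$ is a prime power, $m$ is a power of $s$, and $2\le K\le(m-1)/(s-1)$. Indeed, one can take the lines in $K$ distinct directions of a vector space over $\mathbb F_s$.

**Theorem 4.4.** *Consider the Gaussian model with $d=\infty$.*

1. *For a clique ensemble with $s=h+1$ and $D\le cK\delta^2$, some hyperparameters recover the graphs to accuracy $CD/(K\delta^2)$.*
2. *For a clique ensemble with $h=1$ and $D\ge14\delta$, some hyperparameters give $\mathcal E(\gamma)=0$ if and only if $K>(D+\delta)/(2\delta)$.*
3. *For clique ensembles with $h=1$, fixed $\delta$, $D\to\infty$ and $K=o(\sqrt D)$,*
$$\inf_\gamma\mathcal E(\gamma)\ge\Big(1-\frac1\delta-o(1)\Big)\sum_k\|L^{k*}\|_F^2.$$
4. *For every $K$ and every $D\ge12$ divisible by $4$, there are graphs satisfying (A1) and (A2), with $\delta=2$, $\theta=1/4$ and $\kappa=1$, for which $\inf_\gamma\mathcal E(\gamma)\le CKD$.*

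For large $s$, the ensembles in part 1 include cases where $D$ is of order $K\delta^2$, so the ceiling in Corollary 4.2 has the correct order. Part 4 shows that the order $KD$ in (4.1) cannot be increased in general.

Part 3 determines how far the upper bound of Banerjee et al. can be improved. With one hub and infinite data, the Frobenius error can be of order $n\sqrt K$ for every tuning. This is also the order of the error of the zero matrix. The proofs are given in Appendix 6.4.

## 5 Conclusions

We have shown that the bias of CH-MVGL depends on hub degree and is present even with a single hub. For Gaussian signals on graphs with triangles at the hub, recovering the weights requires $D=O(K\delta^2)$, and this order is attained. Above the threshold, and under the conditions of Theorem 4.3, neither more samples nor better hyperparameters make the error small. These results do not exclude recovery of the edge set with distorted weights. That question, the variant with $S^k\succeq0$, and the need for $\kappa$ in Theorem 4.3 remain open.

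## 6 Appendix

### 6.1 Optimality Conditions

We drop the hats, so $L^k,A^k,S^k,V$ denote a minimizer of (3.1). We put $\sigma=\bar S_{jj}$.

**Lemma 6.1.** *If $\gamma_3=0$, then $\bar S=0$. If $\gamma_3>0$, there are $u_i\ge0$ such that*

$$\bar S_{il}=\frac{\bar L_{il}}{1+u_i+u_l}.\tag{6.1}$$

*In both cases the following hold.*

1. *$\bar S\succeq0$, $\bar S_{ii}\le\bar L_{ii}$, and $-\bar A_{il}\le\bar S_{il}\le0$ for $i\ne l$.*
2. *If $i\ne j$ and $\bar L_{ii}\le\bar L_{jj}$, then $\|\bar S_{\cdot i}\|\le\sqrt5\,\sigma$, $\ \bar S[i,i]\le6\sigma$, and $\bar S[i,l]\ge-2\sigma$ for all $l\ne j$.*

*Proof.* Optimality in $V$ reads $4K\gamma_4\bar S\in\gamma_3\,\partial\|V\|_{2,1}$, which settles the case $\gamma_3=0$. Otherwise let $\lambda=\gamma_3/(4K\gamma_4)$. Then $\|\bar S_{\cdot i}\|\le\lambda$ and $V_{\cdot i}=u_i\bar S_{\cdot i}$ for some $u_i\ge0$, with $\|\bar S_{\cdot i}\|=\lambda$ whenever $u_i>0$. Substituting into $\bar S=\bar L-V-V^\top$ gives (6.1).

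With $U=\operatorname{diag}(u)$, we have $\bar S=\int_0^\infty e^{-t}e^{-tU}\bar Le^{-tU}dt\succeq0$. The rest of part 1 is immediate from (6.1).

For every $i$, we have $\sum_{l\ne i}|\bar S_{il}|\le\bar L_{ii}/(1+u_i)\le2\bar S_{ii}$, so $\|\bar S_{\cdot i}\|\le\sqrt5\,\bar S_{ii}$. If $u_j>0$, then $\|\bar S_{\cdot i}\|\le\lambda=\|\bar S_{\cdot j}\|\le\sqrt5\,\sigma$. If $u_j=0$, then $\bar S_{ii}\le\bar L_{ii}\le\bar L_{jj}=\sigma$, with the same conclusion. Finally,

$$\bar S[i,i]\le\sqrt5\,\|\bar S_{\cdot i}\|+\sigma\le6\sigma,\qquad\bar S[i,l]\ge\sigma+\bar S_{il}\ge-2\sigma.\qquad\square$$

Since $\bar S[i,l]\ge\sigma+\bar S_{il}$ and $\bar S\succeq0$, the mean of $\bar S[i,l]$ over $T\times T$ is at least $\sigma$, for any nonempty set $T$ not containing $j$.

The derivative of (3.1) in the weight $A^k_{il}$, with $V$ fixed, is

$$\partial^k_{il}=(e_i-e_l)^\top(\Sigma^k+2\gamma_4S^k)(e_i-e_l)+4\gamma_1A^k_{il}-\frac{\gamma_2}{L^k_{ii}}-\frac{\gamma_2}{L^k_{ll}}.\tag{6.2}$$

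At a minimizer, $\partial^k_{il}\ge0$, with equality if $A^k_{il}>0$. Together with optimality in $V$, these conditions are also sufficient.

**Lemma 6.2.** *If $A^k_{ij}>0$ and $A^k_{lj}>0$, then*

$$\Sigma^k[i,l]+2\gamma_4S^k[i,l]+2\gamma_1\big(A^k_{ij}+A^k_{lj}-A^k_{il}\big)\le\gamma_2\Big(\frac1{L^k_{jj}}+\frac{\mathbf 1_{i=l}}{L^k_{ii}}\Big),\tag{6.3}$$

*with equality when $i=l$.*

*Proof.* For $i=l$, this is $\partial^k_{ij}=0$. For $i\ne l$, expand $\partial^k_{il}-\partial^k_{ij}-\partial^k_{lj}\ge0$ using

$$(e_i-e_l)^\top B(e_i-e_l)=B[i,i]+B[l,l]-2B[i,l].\qquad\square$$

### 6.2 Proof of the Ceiling

*Proof of Theorem 4.1.* Put $\eta=\gamma_2/|T|$. In every view, $L^k_{jj}\ge|T|/2$, and $L^k_{ii}\ge1/2$ for $i\in T$.

Average (6.3) over $k$ and over $(i,l)\in T\times T$. The $\Sigma$ term is nonnegative. The mean of $\bar S[i,l]$ is at least $\sigma$, and the mean of $\bar A_{ij}+\bar A_{lj}-\bar A_{il}$ is at least $1-2\delta/|T|\ge1/2$. Therefore

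$$2\gamma_4\sigma+\gamma_1\le4\eta.$$

Part 2 of Lemma 6.1 applies to every $i\in T$. For $i\ne l$, averaging (6.3) over $k$ gives

$$\bar\Sigma[i,l]\le2\eta+4\gamma_4\sigma+2\gamma_1\le10\eta.$$

The equality case and Jensen's inequality give

$$\bar\Sigma[i,i]\ge\frac{\gamma_2}{2\delta}-12\gamma_4\sigma-8\gamma_1\ge\eta\Big(\frac{|T|}{2\delta}-32\Big)\ge\frac{\eta|T|}{4\delta}.$$

Dividing the two bounds proves the theorem. $\square$

*Proof of Corollary 4.2.* Let $i,l\in N$ be adjacent in view $k$. The $(l,i)$ entry of the equation defining $G^k$ gives $L^{k*}_{ll}G^k_{li}=\sum_{l'\ne j}A^{k*}_{ll'}G^k_{l'i}\ge G^k_{ii}$. Hence

$$G^k_{il}\ge G^k_{ii}/\delta.\tag{6.4}$$

Recovery to accuracy $1/2$ allows us to apply Theorem 4.1 with $T=N$, unless $|N|<128\delta$.

For part 1, choose the view maximizing $G^k_{ii}$ and a neighbor $l\in N$ of $i$ in that view. Then $\bar G_{il}\ge\bar G_{ii}/(K\delta)$, so

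$$|N|\le\max(128\delta,40K\delta^2)\le64K\delta^2.$$

For part 2, distinct $i,l\in N$ satisfy $\bar\Sigma[i,l]\ge\nu$ and $\bar\Sigma[i,i]\le1+2\nu$. Thus $|N|\le\max(128,80+40/\nu)\,\delta$. In both parts, $D\le|N|+\delta$ finishes the proof. $\square$

### 6.3 Derivation of the Error Lower Bound

The learned hub edges may now differ between views, so Theorem 4.1 need not apply. We show that large differences between views force $\gamma_4$ to be small, in which case a single view gives a contradiction.

Fix $0<\tau\le1/\delta$. An ordered pair $(i,l)$ of distinct nodes of $N$ is *aligned in view $k$* if

$$\Sigma^k[i,l]\ge\tau\,\Sigma^k[i,i]\qquad\text{and}\qquad\bar\Sigma[i,l]\ge(\tau/K)\,\bar\Sigma[i,i].$$

**Proposition 6.3.** *There is an absolute constant $C_0$ with the following property. Assume (A1). For each $k$, let $M^k$ be a set of vertex-disjoint pairs aligned in view $k$, and suppose that $\sum_k|M^k|\ge\theta KD$. If $D\ge C_0K\delta/(\theta^2\tau)$, then $\mathcal E(\gamma)>\theta KD/64$ for every $\gamma$.*

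*Proof.* Implied constants below do not depend on $C_0$, which is taken large. Suppose that $\mathcal E\le\theta KD/64$, and write $R^k=L^k-L^{k*}$. Since $D\ge C_0K\delta^2$,

$$\|\bar R\|_F^2\le\frac{\theta D}{64},\qquad\sum_k\|R^k-\bar R\|_F^2\le\mathcal E\le\frac{D^2}{C_0}.$$

Let $D_k=L^k_{jj}$, which lies in $[D/2,2D]$. Let $w_k$ be column $j$ of $A^k$, so that column $j$ of $L^k$ is $\ell_k=D_ke_j-w_k$. Define

$$v=\frac1K\sum_k\|\ell_k-\bar\ell\|^2.$$

**Case 1: $v\le\theta D/(64K)$.** Let $T$ consist of those $i\in N$ for which all entries in row $i$ of $\bar R$, and all differences $w_{k,i}-\bar w_i$, have absolute value at most $1/4$. Then

$$|N\setminus T|\le16\big(\|\bar R\|_F^2+Kv\big)\le\theta D/2.$$

Some $M^k$ has at least $\theta D$ pairs, and at least $\theta D/2$ of them lie in $T$. Hence $|T|\ge\theta D\ge128\delta$, and $T$ satisfies the hypotheses of Theorem 4.1. For an aligned pair in $T$ we obtain $\tau/K\le40\delta/(\theta D)$, a contradiction.

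**Case 2: $v>\theta D/(64K)$.** In particular, $v\ge C_0/64$.

*Step 1: $\gamma_1$ and $\gamma_4$ are small.* Splitting $A^{k*}$ into hub and non-hub blocks gives $\|A^{k*}\|_2\le\delta+\sqrt{\delta D}$. Thus

$$\|A^k\|_2\le\delta+\sqrt{\delta D}+\sqrt{\mathcal E}\le D_k.$$

Multiply (6.3) by $w_{k,i}w_{k,l}/D_k$ and sum over $i,l$. This is the Kron reduction direction, since $\sum_iw_{k,i}(e_i-e_j)=-\ell_k$. Using $\Sigma^k\succeq0$, $\|A^k\|_2\le D_k$ and $w_{k,i}\le L^k_{ii}$, we get

$$\gamma_4\,\frac{\ell_k^\top S^k\ell_k}{D_k}+\gamma_1\|w_k\|^2\le\gamma_2.$$

Write $S^k=\bar S+E^k$ with $E^k=L^k-\bar L$, and put $z_k=w_k/\sqrt{D_k}$. Lemma 6.1 gives $\ell_k^\top\bar S\ell_k\ge D_k^2\sigma$, and $S^k_{jj}=\sigma+D_k-\bar D$. Expanding $\ell_k^\top E^k\ell_k$ therefore yields

$$\gamma_4\Big\{D_kS^k_{jj}+2w_k^\top(w_k-\bar w)+z_k^\top E^kz_k\Big\}+\gamma_1\|w_k\|^2\le\gamma_2.\tag{6.5}$$

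The first two terms in braces have a combined average over $k$ of at least $v$.

To control the third, note that the true graphs differ only in their non-hub edges. The Laplacians of those edges have spectra in $[0,2\delta]$. Hence $\|E^k\|_2\le2\delta+\|R^k-\bar R\|_F$, and so

$$\max_k\|E^k\|_2\le\frac{3D}{\sqrt{C_0}},\qquad\frac1K\sum_k\|E^k\|_2^2\le D.$$

Also $\sqrt D/2\le\|\bar w\|\le2\sqrt D$. For $z=\bar w/\sqrt{\bar D}$, it follows that $\|z\|\lesssim1$ and $\|z_k-z\|\lesssim\|\ell_k-\bar\ell\|/\sqrt D$. Since $\sum_kE^k=0$, the Cauchy–Schwarz inequality gives

$$\Big|\frac1K\sum_kz_k^\top E^kz_k\Big|\le\frac1K\sum_k\|E^k\|_2\big(2\|z\|\|z_k-z\|+\|z_k-z\|^2\big)\lesssim\sqrt v+\frac v{\sqrt{C_0}}.$$

For large $C_0$, the left side is at most $v/2$. Averaging (6.5) now gives $\gamma_4v/2+\gamma_1D/4\le\gamma_2$. Therefore

$$\gamma_1+\gamma_4\lesssim\eta,\qquad\text{where }\eta=\frac{\gamma_2K}{\theta D}.$$

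*Step 2: the hub diagonal is controlled in most views.* Since $\|E^k\|_2\le D_k$, the last two terms in braces in (6.5) sum to at least

$$2w_k^\top(w_k-\bar w)-\|w_k\|^2\ge-\|\bar w\|^2\ge-4D.$$

Thus $\gamma_4S^k_{jj}\lesssim\eta$ for every $k$. The average of $S^k_{jj}$ is $\sigma\ge0$, so the average of $\gamma_4|S^k_{jj}|$ is also $O(\eta)$. By Markov's inequality,

$$\gamma_4|S^k_{jj}|\lesssim\eta/\theta$$

in all but at most $\theta K/2$ views.

*Step 3: one pair gives a contradiction.* Discard the pairs in the exceptional views. There are at most $\theta KD/4$ of them, because $|M^k|\le D/2$. Also discard $(i,l)\in M^k$ if row $i$ or $l$ of $R^k$ or $\bar R$ has an entry of absolute value above $1/2$. This removes at most $4(\mathcal E+K\|\bar R\|_F^2)\le\theta KD/8$ further pairs. Some pair $(i,l)\in M^k$ remains.

For this pair, $A^k_{ij},A^k_{lj}\ge1/2$ and $L^k_{ii}\le2\delta$. All entries in rows $i,l$ of $A^k$ and $\bar A$ are at most $3/2$. By $S^k=L^k-(\bar L-\bar S)$ and Lemma 6.1, we have $S^k_{ii}\le2\delta$ and $|S^k_{il}|,|S^k_{ij}|,|S^k_{lj}|\le3/2$. Lemma 6.2 then gives

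$$\Sigma^k[i,l]\lesssim\frac\eta\theta,\qquad\Sigma^k[i,i]\ge\frac{\gamma_2}{2\delta}-O\Big(\frac{\eta\delta}\theta\Big)\ge\frac{\gamma_2}{4\delta}.$$

The last step uses $\eta\delta/\theta\le\gamma_2\tau/C_0\le\gamma_2/(C_0\delta)$. Alignment now implies $\tau\lesssim K\delta/(\theta^2D)\le\tau/C_0$, a contradiction. $\square$

*Proof of Theorem 4.3.* We check alignment for the edges supplied by (A2), each oriented arbitrarily.

*Gaussian model.* Let $(i,l)$ be such an edge in view $k$. By (6.4) and nonnegativity, $\bar G_{il}\ge\bar G_{ii}/(\kappa K\delta)$. For $d=\infty$, the edge is therefore aligned with $\tau=1/(48\kappa\delta)$, and both inequalities are strict. Proposition 6.3 applies. The law of large numbers gives the statement for $d\to\infty$.

For finite $d$, condition on the samples of $x_i-x_j$ in all views. Gaussian regression gives

$$\Sigma^{k'}[i,l]=\frac{G^{k'}_{il}}{G^{k'}_{ii}}\,\Sigma^{k'}[i,i]+\xi_{k'},$$

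where the $\xi_{k'}$ are conditionally independent centered Gaussians. With conditional probability at least $1/4$, both $\xi_k\ge0$ and $\sum_{k'\ne k}\xi_{k'}\ge0$. On that event,

$$\Sigma^k[i,l]\ge\frac{\Sigma^k[i,i]}\delta,\qquad\bar\Sigma[i,l]\ge\frac{\Sigma^k[i,i]}{K\delta}.$$

By the Paley–Zygmund inequality, $\Sigma^k[i,i]\ge G^k_{ii}/2$ with probability at least $1/12$. By Markov's inequality, $\bar\Sigma[i,i]>24\kappa G^k_{ii}$ with probability at most $1/24$. Each edge is thus aligned with probability at least $1/96$.

Consequently, with probability at least $1/192$, at least a fraction $1/192$ of the edges are aligned. Apply Proposition 6.3 with $\theta/192$ in place of $\theta$.

*Heat and Tikhonov models.* In both cases $\Sigma^k=\int P_t\,\mu(dt)$, where $P_t=e^{-tL^{k*}}$ and $\mu$ is a probability measure. Moreover, $\phi=\int te^{-\delta t}\mu(dt)\le1/\delta$.

The matrix $P_t$ is nonnegative and stochastic. For $i\ne j$,

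$$\tfrac d{dt}P_t(i,j)\le1-DP_t(i,j),$$

so $P_t(i,j)\le1/D$. For adjacent non-hub nodes $i,l$,

$$\tfrac d{dt}P_t(i,l)\ge e^{-\delta t}-\delta P_t(i,l),$$

so $P_t(i,l)\ge te^{-\delta t}$. Hence, for distinct $i,l\in N$,

$$\Sigma^k[i,l]\ge\phi A^{k*}_{il}-2/D,\qquad\Sigma^k[i,i]\le2.$$

Since $D\ge4K/\phi$, every edge from (A2) is aligned with $\tau=\phi/4$. Proposition 6.3 applies. $\square$

*The Erdős–Rényi illustration.* Chernoff and union bounds give the following with probability tending to one, simultaneously in all views:

- Non-hub degrees are at most $\delta=2np$.
- Both $D$ and $|N|$ equal $(1/2+o(1))n$.
- No independent set has size $n/10$.

A maximal matching in $N$ then gives (A2) with $\theta=1/4$.

The matrix Chernoff bound (Tropp, 2015, Section 5.3) also gives, with probability tending to one, that each non-hub Laplacian has second eigenvalue $\lambda_2\ge np/4$. Send a unit flow from $i$ to the uniform distribution on $N$ through non-hub edges, and from there to $j$. Thomson's principle gives $G^k_{ii}\le1/\lambda_2+1/|N|$. Since $G^k_{ii}\ge1/\delta$, we obtain $\kappa=O(1)$.

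### 6.4 Analysis of the Examples

For a clique ensemble, put

$$r=\frac1{h(h+s)},\qquad g=(h+1)r,\qquad\zeta=\frac{h-1}{hn}.$$

Let $L_0$ be the Laplacian of the non-hub edges in a view. On zero-sum vectors supported on the non-hub nodes, $L^{k*}$ acts as $hI+L_0$. On their orthogonal complement within $\mathbf 1^\perp$, it acts as $nI$. The matrix $(hI+L_0)^{-1}$ has entries $g$ on the diagonal, $r$ within blocks, and $0$ elsewhere. The effective resistances are therefore:

- $2g-2rA^{k*}_{il}$ between non-hub nodes $i$ and $l$;
- $g+\zeta$ between a hub and a non-hub node;
- $2/n$ between two hubs.

Take $\gamma_3=0$. Consider candidate graphs with the true non-hub edges at weight $a>0$, all edges between hubs and non-hub nodes at weight $1$, and edges between hubs at weight $b\ge0$. The non-hub and hub degrees are

$$q=h+(s-1)a,\qquad Q=m+(h-1)b.$$

The choice $V=\bar L/2$ is optimal and gives $S^k=L^k-\bar L$. Write $\omega=g-\gamma_2/q$. For non-hub pairs, the conditions from (6.2) are

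$$4\gamma_4a\Big(1-\frac1K\Big)=2r-2\omega-4\gamma_1a,\qquad2\omega\ge\frac{4\gamma_4a}K,\qquad\omega\ge0.$$

They correspond, in order, to edges of the current view, edges of another view, and all remaining pairs. Eliminating $\gamma_4>0$ and adding the hub conditions, the candidate is optimal for some $\gamma_4>0$ whenever

$$\omega<r-2\gamma_1a\le K\omega,\qquad\frac{\gamma_2}Q=\omega+\zeta+4\gamma_1,\qquad b=\frac{(2\gamma_2/Q-2/n)_+}{4\gamma_1}.\tag{6.6}$$

The last condition is omitted when $h=1$.

*Proof of Theorem 4.4, part 1.* Here $\delta=2h$. Put $\varepsilon=n/(Kh^2)$, which has the same order as $D/(K\delta^2)$. The partition condition implies $Kh\le m-1$ and $m\ge s^2$. Hence $h/n\le1/h\le\varepsilon$.

Choose $\omega=4\gamma_1=r/K$ and define successively

$$b=\Big(4-\frac2{nh\omega}\Big)_+,\qquad\gamma_2=Q(2\omega+\zeta),\qquad q=\frac{\gamma_2}{g-\omega},\qquad a=\frac{q-h}h.$$

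The two equalities in (6.6) hold. Moreover,

$$Q=n+O(h),\qquad n(2\omega+\zeta)=1+O(\varepsilon),\qquad g-\omega=\frac{1+O(1/h)}{2h}.$$

Thus $a=1+O(\varepsilon)$. For small enough $c$, we have $0<a<2$, which gives the inequalities in (6.6). The candidate is the minimizer and has accuracy $O(\varepsilon)$. $\square$

*Proof of part 2.* Now $\delta=s$, $D=m$, $g=2r$ and $\zeta=0$.

For sufficiency, take $a=1$. The equality in (6.6) becomes $s(2r-\omega)=m(\omega+4\gamma_1)$. As $\gamma_1\downarrow0$, its solution tends to $\omega_0=2rs/(m+s)$. If $2Ks>m+s$, then $\omega_0<r<K\omega_0$. Hence (6.6) holds for small $\gamma_1$.

For necessity, suppose that $L^k=L^{k*}$ for all $k$, and let $il$ be a non-hub edge. If $\gamma_3>0$, label its ends so that $u_i\le u_l$. Lemma 6.1 gives

$$|\bar S_{il}|\le\frac{\bar S_{ii}}{Ks}\le\frac{\sqrt5}4\,\sigma,\qquad\text{so}\qquad\bar S[i,l]\ge\frac25\,\sigma\ge\frac{\bar S[i,i]}{15}.$$

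These inequalities are trivial if $\gamma_3=0$. Averaging (6.3) and its equality case over the views yields

$$\frac rK+2\gamma_4\bar S[i,l]+2\gamma_1\Big(2-\frac1K\Big)\le\frac{\gamma_2}m=\frac s{m+s}\big(2r+2\gamma_4\bar S[i,i]+4\gamma_1\big).$$

Since $s/(m+s)\le1/15$ and $\gamma_1>0$, we conclude that $r/K<2rs/(m+s)$. This is $K>(D+\delta)/(2\delta)$. $\square$

*Proof of part 3.* We first show that the minimizer is symmetric. Classify matrix positions as the hub diagonal, the rest of the hub row, the rest of the hub column, other diagonal positions, non-hub pairs that are an edge in some view, and remaining pairs. For $L^k$, split the fifth class according to whether the edge belongs to view $k$.

Replace the entries of the $L^k$, pooled over views, and those of $V$ by their class means. Every non-hub row has the same class sizes, so the new $L^k$ are Laplacians. The entries of $S^k$ are also replaced by their class means. The trace term is unchanged, and the other smooth terms do not increase, by Jensen's inequality. The norm $\|V\|_{2,1}$ does not increase either, as one sees by averaging first within columns and then across non-hub columns. By uniqueness, the learned Laplacians are constant on classes.

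Thus all hub edges have one weight $w>0$, all non-hub nodes have one degree $q\ge w$, and the hub degree is $Q=mw$. We claim that, uniformly in $\gamma$,

$$Q^2\le(1+o(1))\,\frac{mq^2}{s-1}.\tag{6.7}$$

We may assume $Q^2>mq^2/(s-1)$. Then $q/Q=o(1/K)$ and $q/m=o(w)$. Averaging (6.3) over all views and all $(i,l)\in N\times N$ gives

$$2\gamma_4\sigma+2\gamma_1\Big(2w-\frac qm\Big)\le\frac{\gamma_2}Q\Big(1+\frac wq\Big).\tag{6.8}$$

In particular, $\gamma_4\sigma+\gamma_1w\lesssim\gamma_2/Q$. By Lemma 6.1, the averaged equality case of (6.3) gives $\gamma_2/q=2r+O(\gamma_2/Q)$. Hence $\gamma_2=(2+o(1))rq$.

If $il$ is a non-hub edge of some view, then $\bar A_{il}\le q/(K(s-1))$ by symmetry. Averaging (6.3) for this pair gives

$$\frac rK\le\frac{2\gamma_1q}{K(s-1)}+O\Big(\frac{\gamma_2}Q\Big).$$

Since $K\gamma_2/Q=o(r)$, we obtain $2\gamma_1q\ge(1-o(1))(s-1)r$. Substituting into (6.8) yields

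$$Q^2\le(1+o(1))\Big(1+\frac wq\Big)\frac{mq^2}{s-1}.$$

As $w\le q$, this shows $Q\lesssim\sqrt m\,q$. Then $w/q=Q/(mq)=o(1)$, which proves (6.7).

Finally, the diagonal entries alone give

$$\|L^k-L^{k*}\|_F\ge\sqrt{(Q-m)^2+mq^2}-s\sqrt m.$$

By (6.7), the expression under the root is at least $(Q-m)^2+(s-1-o(1))Q^2$. Its minimum over $Q$ is $(1-1/s-o(1))m^2$. Since $\|L^{k*}\|_F^2=(1+o(1))m^2$, part 3 follows. $\square$

*Proof of part 4.* Take $K$ identical views with one hub adjacent to all $D$ other nodes. Half of these nodes are leaves. The others are matched in pairs, forming $D/4$ triangles with the hub.

Set $\gamma_3=0$, $4\gamma_1=1/D$ and $\gamma_2=2$. Give weight $2$ to the edges between the hub and the leaves. Give the matching edges the weight $a\in[4,6]$ that solves $2/3+a/D=4/a$. All other weights are zero, and $S^k=0$.

The values of $\gamma_2/L^k_{ii}$ are $2/D$ at the hub, $1$ at a leaf, and $2/a\le1/2$ at a matched node. Thus (6.2) vanishes on both kinds of learned edge. It is nonnegative on the four remaining kinds of pair:

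| Pair | Value of (6.2) |
|---|---|
| Two leaves | $2-2=0$ |
| Leaf and matched node | $5/3-1-2/a$ |
| Matched nodes in different triangles | $4/3-4/a$ |
| Hub and matched node | $2/3-2/a-2/D$ |

The candidate is therefore the minimizer. Its hub degree is exactly $D$, and in each view it differs from $L^{k*}$ in $O(D)$ entries, each by $O(1)$. Hence $\mathcal E(\gamma)\lesssim KD$. $\square$
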